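# How Much Can Cooperation Speed Surfing? Near-Tight Stabilization Bounds for Anonymous Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Appavoo, Gilbert and Tan found in simulation that wireless devices reach a Nash equilibrium of the network selection game much sooner when they occasionally broadcast their observations. We ask how large this benefit is for the best possible algorithm. We consider $n$ anonymous, synchronized devices and $2\le k\le n^{1/10}$ static networks. Capacities are within a constant factor of one another and are shared equally among clients. Suppose that at most $b\le n-k$ devices broadcast, and let $\tau=\log_2\big(\log n/\log(k+b)\big)$.

We prove that every algorithm needs $\tau-2\log_2(\tau+2)-O(1)$ time slots to reach equilibrium with constant probability, even if the devices know the game and see every network's load. Conversely, for large $n$, $\tau+O(1)$ slots suffice with any fixed probability below one, when each device observes only the exact bit rate and load of its own network. In this model, full information therefore saves only $O(\log(\tau+2))$ slots, and squaring $k+b$ lowers the leading term by just one slot.

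## I. Introduction

Devices that share several wireless networks must divide themselves among those networks without a coordinator. Appavoo, Gilbert and Tan [1] model this as a repeated congestion game. They ask how much information devices must exchange to stabilize quickly at a Nash equilibrium. Their algorithm, Co-Bandit, lets about one device broadcast per slot. In their simulations it stabilizes hundreds of times faster than EXP3, and within a small factor of exponential weights with full information.

These experiments compare particular algorithms, and the convergence theorem in [1], stated for $n\to\infty$, gives no rate. This leaves open how fast stabilization can be, and how much of the speed has to come from communication.

One obstacle survives even with full information. Identical devices can separate only by randomizing, and when about $x$ of them move at random, the loads are off by about $\sqrt x$. Repeated correction then takes about $\log\log n$ slots, as in several known protocols [2], [3], [4]. A general algorithm has more options. It can form groups, measure them in parallel, remember their sizes, and later combine groups whose sizes add up correctly. These options do help when $k$ is large. We determine by how much, up to a lower-order term.

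Our contributions, for the model of Section II, are as follows.

1. We prove a lower bound of $\tau-2\log(\tau+2)-O(1)$ slots. It allows full information, unbounded memory, shared randomness, and any rule for deciding who broadcasts. We know of no earlier lower bound for this problem that covers all algorithms.
2. We derive it from an anti-concentration inequality that does not depend on the payoffs. The inequality limits the probability of hitting any prescribed load vector in slot $t$.
3. We construct an algorithm, Head-Count, that takes $\tau+O(1)$ slots with local feedback and unknown capacities. For large $n$ and $k=n^{\Omega(1)}$, it takes constant time without any broadcast.

## II. Wireless network selection

### A. The game

We use the static, equal-sharing game evaluated in [1]. There are $n$ devices and $k$ networks with capacities $c_1,\dots,c_k>0$. The *load* of a network is its number of clients. Each client of network $i$ receives bit rate $c_i/y_i$ when the load is $y_i$. A load vector $w$ is a *Nash equilibrium* if
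$$c_i/w_i\ \ge\ c_m/(w_m+1)\qquad\text{for all } i,m \text{ with } w_i>0 .$$

Fix $\kappa\ge1$ and $\varepsilon\in(0,1)$. An instance with broadcast budget $b$ is *admissible* if
$$2\le k\le n^{1/10},\qquad 0\le b\le n-k,\qquad \max_i c_i\le\kappa\min_i c_i .$$
Logarithms are to base 2, and
$$\tau=\log\frac{\log n}{\log(k+b)} .$$

### B. Devices, feedback and cooperation

The devices start together, use the same network labels, and run the same algorithm. Each has a private stream of random bits, of which it almost surely reads finitely many per slot. Devices may draw random identifiers, but have no preassigned ranks.

In each slot, every device selects a network and receives feedback. It may then broadcast a message. All devices hear the messages of that slot, as an unordered collection. We consider two kinds of feedback.

- **Local feedback.** A device learns the exact bit rate and load of its own network. Co-Bandit also uses both quantities, with the load being estimated.
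- **Full information.** A device knows $n$ and the capacities in advance, and learns the entire load vector $Y_t$ in each slot $t$.

The lower bound counts only the number of *devices* that broadcast. Each may send arbitrarily many messages of any length. Forwarding and intermittent listening, as in [1], are special cases.

## III. Head-Count

Head-Count uses local feedback and is given only $k,b,\kappa,\varepsilon$. It computes an equilibrium, overfills all networks but one, and then sheds the surplus.

We call network $k$ the *sink* and the other networks *channels*. A device selects the sink whenever it has no other instruction. In slot 1 everyone is there, and learns $n$ and $c_k$.

**Parameters.** Let $A_0$ be a large integer constant, and put
$$A=\max\{A_0,\lceil (k+b)^{1/10}\rceil\},\quad D=2A^2,\quad \beta=\lceil n^{1/10}\rceil,\quad U=\lceil\sqrt n\rceil .$$
We are in the *small* regime if $k+b\le A_0^{10}$. Otherwise, we are in the *broadcast* regime if $b\ge k^2$, and in the *wide* regime if $b<k^2$.

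**Roles.** After slot 1, each device independently draws one role.

- It holds *ticket* $j$ with probability $1/n$, for each $1\le j\le n'=n-\lceil n^{0.85}\rceil$.
- It is a *clerk* with label $(i,m,e,z)$ with probability $U/n$, for all channels $i,m$ and all $1\le e\le E$, $1\le z\le\beta$. The constant $E$ bounds the number of writing steps below.
- In the wide regime it may join a *spare group*. For each $\lambda=1,\dots,6D$ there are $\lceil60k/D\rceil$ groups, each joined with probability $\lambda/n$. The groups are assigned evenly to channels, so each channel has $O(1)$ of them.
- Otherwise it is idle.

A clerk retires after writing step $e$. We say that *channel $i$ knows* a value if all unretired clerks with first index $i$ know it. In slot 2, these clerks visit network $i$ and learn $c_i$.

**Computing with loads.** A *writing step* takes two slots, during which listeners stay on their channels. In step $e$, the clerks $(i,m,e,\cdot)$ write a digit $d<\beta$ on a channel as follows: those with $z\le d$ join it in the second slot. A listener divides the increase in load by $U$ and rounds. This gives the sum of the digits written there.

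Suppose each channel $i$ knows an integer $x_i\in[0,n^{O(1)}]$, which may encode several integers. Let $\phi$ be a commonly known function with integer values in $[0,n^{O(1)}]$. A *summation* has two stages.

1. The clerks $(m,m,\cdot,\cdot)$ write the base-$\beta$ digits of $x_m$ on channel $m$. The clerks $(i,m,\cdot,\cdot)$ of later steps listen there, and learn $x_m$ and $c_m$.
2. The clerks $(i,m,\cdot,\cdot)$ write the digits of $\phi(i,m,x_i,x_m,c_i,c_m)$ on channel $i$. The clerks with first index $i$ and later steps listen there, as may other devices.

In $O(1)$ slots, everyone listening on channel $i$ learns $\sum_{m<k}\phi(i,m,x_i,x_m,c_i,c_m)$.

**Step 1: Targets.** Order all pairs $(m,x)$, where $1\le m\le k$ and $x\ge1$ is an integer, by decreasing $c_m/x$. Break ties by $m$. Let $w_m$ count the pairs $(m,\cdot)$ among the first $n$. Each channel $i$ computes $w_i$ by summations.

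**Step 2: Homes.** Give the channels consecutive intervals of tickets, of lengths $w_i+\lceil n^{2/3}\rceil$. A device whose ticket is in interval $i$ becomes a *resident* of $i$. It learns $i$ and $w_i$ by listening to summations.

**Step 3: Shedding.** The *goal* of channel $i$ is $w_i-3D$ in the wide regime and $w_i$ otherwise. Its *surplus* $\sigma_i$ is its number of residents minus its goal. During this step only residents occupy the channels, so they observe $\sigma_i$. Put
$$u_j=2^{j+1}A^{2^j+1},\qquad L=\lceil\log(\log n/\log A)\rceil .$$
After one slot of observation, spend one slot on each of $j=L-1,\dots,0$. If $\sigma_i>u_j$, each resident leaves permanently for the sink with probability $\sigma_i-u_j/2$ divided by the number of residents.

**Step 4: Finishing.**

*Small regime.* Repeat a two-slot trial a sufficiently large constant number of times. If $\sigma_i>0$, each resident volunteers with probability one over the number of residents. In the first slot only the volunteers occupy the channel, and a volunteer who is alone leaves permanently. In the second, the remaining residents return and count themselves.

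*Broadcast regime.* Each resident broadcasts with probability $2D$ divided by the number of residents. It sends its home and a uniform tag from $\{1,\dots,n^3\}$. At channel $i$, the $\sigma_i$ senders with the smallest tags leave.

*Wide regime.* Each channel counts its residents and each of its spare groups. To count a set, the clerks listen for two slots and the set joins in the second. Let $d_i$ be $w_i$ minus the number of residents, and let
$$a_i=1+\big(|\{m<i:d_m=d_i\}|\bmod D\big).$$
Channel $i$ requests one group of size $a_i$ and one of size $d_i-a_i$. For each size, the $j$-th group is given to the $j$-th request.

From then on, residents stay at home, assigned groups stay at their destinations, and everyone else stays at the sink.

## IV. Theoretical analysis

**Lower bound.**

**Theorem 1.** *There is a constant $C=C(\kappa,\varepsilon)$ with the following property. Take any admissible instance and any algorithm with full information and shared randomness. With probability at least $1-\varepsilon$, there is no slot*
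$$t\le\tau-2\log(\tau+2)-C$$
*such that at most $b$ devices have broadcast before $t$ and $Y_t$ is a Nash equilibrium. The same holds with "within $k+b$ switches of a Nash equilibrium" in place of "a Nash equilibrium".*

The bound also applies to stability as defined in [1], where each device need only give one network probability at least $0.75$. For each $t$, apply the proof to the modified algorithm that selects its most likely network in slot $t$.

Theorem 1 follows from an inequality that needs no admissibility assumption.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $k\ge2$, $t\ge1$ and $b\ge0$, and let $w_1,\dots,w_k$ be positive integers with sum $n$. Put $R=k^t(2b+40kt\log n)$. Every algorithm with full information and shared randomness satisfies*
$$\Pr\big[Y_t=w,\ \text{at most } b \text{ devices broadcast before slot } t\big]\ \le\ R^{C_0kt}\left(\frac{n}{w_1\cdots w_k}\right)^{2^{-t}} .$$

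For $t=1$, the last factor is the usual multinomial estimate. Apart from the prefactor, each further slot can at best halve its exponent.

The proof compares two matrices. One describes the fluctuations of the groups of devices that behave alike, and the other describes their sizes. The principal minors of the second are roughly the squares of those of the first. We use this to show that a run can end at $w$ only if some of its load vectors fall in a small part of their typical range. Appendix A proves both theorems.

**Upper bound.**

**Theorem 3.** *There are constants $C$ and $n_0$, depending only on $\kappa$ and $\varepsilon$, such that Head-Count has the following property on every admissible instance with $n\ge n_0$. With probability at least $1-\varepsilon$, it sends at most $b$ broadcasts, each of $O(\log n)$ bits, and from slot $\tau+C$ onward no device switches and the loads are a Nash equilibrium.*

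Appendix B contains the proof.

**The value of cooperation.** Let $\tau_0=\log(\log n/\log k)$. Head-Count takes $\tau_0+O(1)$ slots with no broadcasts.

With the default sharing probability of Co-Bandit, including its explicit exploration, at most $k+1$ devices broadcast per slot in expectation. By Markov's inequality, only $O(k\tau_0)$ devices broadcast in the first $\tau_0$ slots, except with probability $\varepsilon$. Theorem 1 shows that any algorithm communicating at this rate needs $\tau_0-O(\log\tau_0)$ slots.

Larger savings are expensive. For fixed $k$ and $0<\alpha<1$, stabilizing in $(1-\alpha)\log\log n$ slots requires $\log b\ge(\log n)^{\alpha-o(1)}$. On admissible instances, constant time is possible exactly when $k+b=n^{\Omega(1)}$.

## V. Other related work

The closest work concerns concurrent load balancing on identical links. Even-Dar and Mansour [2] reach equilibrium in expected time $O(\log\log n+\log k)$ using global knowledge. Berenbrink et al. [3] obtain $O(\log\log n+k^4)$ by local sampling, and prove an $\Omega(\log\log n)$ lower bound for their own protocols. Dhar, Sasidevan and Chakrabarti [4] describe the square-root recursion for two alternatives. Step 3 uses this known recursion. These protocols are designed for selfish agents, whereas Head-Count assumes that devices follow instructions.

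Lenzen, Parter and Yogev [5] keep a shrinking safety margin, as Step 3 does. They prove a doubly logarithmic lower bound for a class of threshold algorithms. In their model, as in that of Lenzen and Wattenhofer [6], bins can answer different balls differently, so the results are not comparable with ours. An older relative of Theorem 1 is the $\log\log n$ lower bound of Yao and Yao [7] for searching a random ordered table. Our argument must handle arbitrary partitions of the devices' random seeds, with many counts revealed at once.

Signalling through actions is familiar from multiplayer bandits [8], and summing through a shared medium from information theory [9]. Our lower bound uses the barycentric spanners of Awerbuch and Kleinberg [10]. It also bounds point probabilities through linearly independent columns, as in Shapiro [11].

The analysis in [1] builds on the convergence of multiplicative weights in congestion games [12] and on regret bounds for cooperative bandits [13]. Neither gives a lower bound on stabilization time for general algorithms.

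## VI. Conclusion

For large admissible instances, the optimal stabilization time at constant success probability lies between $\tau-2\log(\tau+2)-O(1)$ and $\tau+O(1)$. This holds for both local feedback and full information. We have not closed the additive gap.

Head-Count shows what the available information permits. It relies on exact loads, a static environment and a large population, and we claim no adversarial regret bound for it. It therefore does not contradict the gains measured in [1] with twenty devices. Noisy loads, and numbers of networks comparable to $n$, remain to be studied.

## References

[1] A. M. Appavoo, S. Gilbert, K.-L. Tan. Cooperation speeds surfing: Use Co-Bandit! arXiv:1901.07768, 2019.

[2] E. Even-Dar, Y. Mansour. Fast convergence of selfish rerouting. *SODA*, 2005.

[3] P. Berenbrink, T. Friedetzky, L. A. Goldberg, P. W. Goldberg, Z. Hu, R. Martin. Distributed selfish load balancing. *SIAM J. Comput.*, 2007.

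[4] D. Dhar, V. Sasidevan, B. K. Chakrabarti. Cooperation amongst competing agents in minority games. arXiv:1102.4230, 2011.

[5] C. Lenzen, M. Parter, E. Yogev. Parallel balanced allocations: The heavily loaded case. *SPAA*, 2019.

[6] C. Lenzen, R. Wattenhofer. Tight bounds for parallel randomized load balancing. *STOC*, 2011.

[7] A. C. Yao, F. F. Yao. The complexity of searching an ordered random table. *FOCS*, 1976.

[8] E. Boursier, V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

[9] B. Nazer, M. Gastpar. Computation over multiple-access channels. *IEEE Trans. Inf. Theory*, 2007.

[10] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

[11] A. Shapiro. Bounds on the number of integer points in a polytope via concentration estimates. arXiv preprint, 2010.

[12] R. Kleinberg, G. Piliouras, É. Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. *STOC*, 2009.

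[13] N. Cesa-Bianchi, C. Gentile, Y. Mansour, A. Minora. Delay and cooperation in nonstochastic bandits. *COLT*, 2016.

## Appendix A. Proof of the lower bound

We begin with two standard facts.

**Fact 1.** Let $Z$ be Poisson, or a sum of independent indicators, with mean $M$. Then
$$\Pr[|Z-M|\ge x]\le2e^{-x^2/(2(M+x))},\qquad \Pr[Z\le M/2]\le e^{-M/8}.$$
If $Z$ is Poisson, every point probability is at most $M^{-1/2}$. If moreover $M$ is a positive integer, then $\Pr[Z=M]\ge1/(e\sqrt M)$.

**Fact 2.** For a positive definite matrix $Q$, write $\|x\|_Q=(x^\top Q^{-1}x)^{1/2}$. For disjoint index sets $I,J$, let $Q_I$ be the principal submatrix, and let $Q_{I|J}=Q_I-Q_{IJ}Q_J^{-1}Q_{JI}$ be the Schur complement. Then:

- $\det Q_{I\cup J}=\det Q_J\det Q_{I|J}$, and complements can be taken in stages.
- $Q_{I|J}$ is monotone in $Q$ in the semidefinite order.
- $\operatorname{diag}(Q_{I|J},0)\preceq Q_{I\cup J}$.
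- If $x_J=0$, then $\|x_I\|_{Q_{I|J}}\le\|x\|_Q$.

Fix $t,b,w$ as in Theorem 2, and put
$$r=1+kt,\qquad \Lambda=2b+40kt\log n,\qquad R=k^t\Lambda .$$
All implied constants in the proof of Theorem 2 are absolute.

**Transcripts.** Condition on the shared randomness. Truncating the private bit streams changes probabilities in the first $t$ slots by an arbitrarily small amount. We may thus assume that devices draw independent *seeds* from a distribution $\mu$ on a finite set $\Omega$. Extend the algorithm arbitrarily to impossible histories. Let $N_\omega$ count the devices with seed $\omega$.

Reveal a device's seed when it first broadcasts. All its messages can then be computed from public information. A *transcript* is a sequence
$$\theta=(y_1,\xi_1,\dots,y_{t-1},\xi_{t-1},y_t),$$
where $y_s$ is the load vector in slot $s$, and $\xi_s$ records the seeds revealed in that slot.

The prefix before $y_s$ determines the network $f_s(\omega)$ that each seed would select. The prefix through $y_s$ determines the set $S_s$ of seeds that would first broadcast in slot $s$. The sets $S_s$ are disjoint, and $\xi_s=(N_\omega)_{\omega\in S_s}$. By induction on $s$, the transcript is $\theta$ exactly when $N$ has the recorded counts under each $f_s$ and the recorded restriction to each $S_s$.

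Let $\Theta$ be the set of possible transcripts with $y_t=w$ and at most $b$ revealed devices. We must bound $\Pr[\Theta]$.

Divide the coordinates of $\mathbb R^r$ into block $0$, of size one, and blocks $1,\dots,t$, of size $k$. For $a\in\{1,\dots,k\}^t$, let $v_a=(1,e_{a_1},\dots,e_{a_t})$, where the $e_i$ are unit vectors. Given $\theta$, write $f=(f_1,\dots,f_t)$, $S=\bigcup_sS_s$ and $\nu=n\mu$. Define
$$\Omega_a=\{\omega\notin S:f(\omega)=a\},\qquad M_a=\nu(\Omega_a),\qquad Z_a=\sum_{\omega\in\Omega_a}N_\omega,$$
$$y=(n,y_1,\dots,y_t),\qquad \bar y=\sum_{\omega\in\Omega}\nu(\omega)v_{f(\omega)} .$$
Let $y^\circ$ be $y$ minus the sum of $v_{f(\omega)}$ over the revealed devices. Note that blocks $0,\dots,s$ of $\bar y$ depend only on the prefix before $y_s$.

Under $\Pr^*$, let the $N_\omega$ be independent Poisson variables with means $\nu(\omega)$. The true law is $\Pr^*$ conditioned on $\sum_\omega N_\omega=n$. Fact 1 and independence give
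$$\Pr[\theta]\le e\sqrt n\;\pi(\theta)\,{\Pr}^*\Big[\sum_aZ_av_a=y^\circ\Big],\qquad \pi(\theta)=\prod_{s<t}{\Pr}^*[N|_{S_s}=\xi_s].\tag{1}$$

**Fact 3.** Suppose that, in some set of transcripts, each prefix ending just before $y_s$ has at most $K_s$ continuations $y_s$. Then the sum of $\pi$ over the set is at most $\prod_sK_s$.

To see this, sum from the last entry backward. The factors for the possible values of each $\xi_s$ add up to at most one.

Call $\theta\in\Theta$ *regular* if $\nu(S_s)\le\Lambda$ for every $s$, and
$$y^\circ=\sum_a(M_a+z_a)v_a\quad\text{for some reals } |z_a|\le\Lambda\max\{1,\sqrt{M_a}\}.\tag{2}$$

**Lemma 1.** *The irregular transcripts in $\Theta$ have total probability at most $n^{-k}$.*

*Proof.* Each $y_s$ has at most $(n+1)^k$ values. If $\nu(S_s)>\Lambda\ge2b$, the factors for those $\xi_s$ that reveal at most $b$ devices sum to at most $e^{-\Lambda/8}$. If (2) fails, the last probability in (1) is at most $2k^te^{-\Lambda/4}$. Both bounds follow from Fact 1.

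Summing as in Fact 3, and using $2\le k\le n$, we obtain at most
$$e\sqrt n\,(n+1)^{kt}(t+2k^t)e^{-\Lambda/8}\le n^{5kt}e^{-\Lambda/8}\le n^{-k}.\qquad\blacksquare$$

**Types.** Associate a family of weighted vectors with each regular transcript. It contains the $r$ unit vectors, each with weight $1$. It also contains each $v_a$ with $M_a\ge1$, weighted by the largest power of two not exceeding $M_a$. Write $m_v$ for the weight of $v$.

Choose $r$ members maximizing $|\det(\sqrt{m_v}\,v)|$, and $r$ members maximizing $|\det(m_vv)|$. The *type* $\mathcal T$ of the transcript consists of these members and all the unit vectors, with their weights. It has at most $3r$ members, and there are at most $(1+k^t(1+\log n))^{2r}\le R^{2r}$ types. Define
$$G=\sum_{v\in\mathcal T}m_v\,vv^\top,\qquad H=\sum_{v\in\mathcal T}m_v^2\,vv^\top .$$
These matrices depend only on the type, and $\mathrm{Id}\preceq G\preceq H$.

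**Lemma 2.** *Every regular transcript satisfies:*

*(a) $\|y-\bar y\|_G\le R^2$ and $\|y\|_H\le R^2$;*

*(b) $\Pr^*[\sum_aZ_av_a=y^\circ]\le R^r(\det G)^{-1/2}$;*

*(c) $\det H_{I|J}\le R^r(\det G_{I|J})^2$ for all disjoint $I,J$.*

*Proof.* (a) By Cramer's rule, each scaled member of the family is a combination of the corresponding maximizing basis, with coefficients in $[-1,1]$. Hence $\|\sqrt{m_v}\,v\|_G\le\sqrt r$ and $\|m_vv\|_H\le\sqrt r$. Also, $\|x\|_H\le\|x\|_G\le\sqrt r\,\max_j|x_j|$ for every $x$. Thus, for every $a$, including those with $M_a<1$,
$$\big\|\max\{1,\sqrt{M_a}\}\,v_a\big\|_G\le2\sqrt r,\qquad \|M_av_a\|_H\le2\sqrt r .$$
By (2),
$$y-\bar y=\sum_az_av_a+\Big(y-y^\circ-\sum_{\omega\in S}\nu(\omega)v_{f(\omega)}\Big).$$
The entries of the bracket have absolute value at most $\max\{b,t\Lambda\}\le R$. So $\|y-\bar y\|_G\le3R\sqrt r$. Similarly, $\|\bar y\|_H\le(2k^t+R)\sqrt r\le2R\sqrt r$. Both claims follow from $5\sqrt r\le R$.

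(b) For a coordinate set $J$, the Cauchy–Binet formula gives
$$\det G_J=\sum_Vd_Vp_V,\qquad \det H_J=\sum_Vd_Vp_V^2 .$$
Here $V$ ranges over the $|J|$-element subsets of $\mathcal T$, $p_V=\prod_{v\in V}m_v$, and $d_V$ is the square of an integer minor. By Hadamard's inequality,
$$\sum_Vd_V=\det\Big(\sum_{v\in\mathcal T}vv^\top\Big)_J\le(3r)^r\le R^r .$$
Taking all coordinates, we find a linearly independent $V$ with $p_V\ge R^{-r}\det G$. Condition on the $Z_a$ with $v_a\notin V$. The equation $\sum_aZ_av_a=y^\circ$ then allows at most one value for each remaining $Z_a$. By Fact 1, its probability is at most $p_V^{-1/2}$.

(c) The $d_V$ are nonnegative integers, so $\det H_J\le(\det G_J)^2$. By Cauchy–Schwarz, $(\det G_J)^2\le R^r\det H_J$. Apply the first inequality to $I\cup J$ and the second to $J$, and divide. $\blacksquare$

Now fix a type. Matrix subscripts below denote blocks, and "$<s$" means blocks $0,\dots,s-1$. Put $B_s=G_{s|<s}$ for $1\le s\le t$. For $s<t$, put $F_s=H_{s|(<s)\cup\{t\}}$. Define
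$$\rho_s=\frac{\det(B_s+F_s)}{\det F_s}\quad(s<t),\qquad \rho_t=\det B_t .$$
Every $\rho_s$ is at least one. It measures how much the requirement $y_t=w$ restricts $y_s$.

**Lemma 3.** *Among regular transcripts of this type with a given prefix before $y_s$, the vector $y_s$ takes at most $(8R^2)^k(\det B_s/\rho_s)^{1/2}$ values.*

*Proof.* For $s=t$ the only value is $w$. Let $s<t$, take two such transcripts, and put $\delta=y-y'$. This vector vanishes on the blocks before $s$ and on block $t$. Lemma 2(a) and Fact 2 give $\|\delta_s\|_{F_s}\le2R^2$.

The vectors $\bar y$ and $\bar y'$ agree through block $s$. Applying the same two results to $\delta-(\bar y-\bar y')$ gives $\|\delta_s\|_{B_s}\le2R^2$.

Let $Q=(B_s^{-1}+F_s^{-1})^{-1}$. Then
$$\|\delta_s\|_Q\le3R^2,\qquad Q\succeq\mathrm{Id}/2,\qquad \det Q=\det B_s/\rho_s .$$
The open Euclidean balls of radius $1/2$ around the possible integer vectors $y_s$ are disjoint. They all lie in one $\|\cdot\|_Q$-ball of radius $4R^2$. Comparing volumes proves the claim. $\blacksquare$

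**Lemma 4.** $\displaystyle\prod_{s=1}^t\rho_s\ \ge\ R^{-2r}(\det G_{t|0})^{2^{1-t}}$.

*Proof.* Put $\gamma_s=\det G_{t|\le s}$ for $0\le s<t$, so that $\gamma_{t-1}=\rho_t$. Fix $1\le s<t$, and let
$$\hat G=G_{\{s,t\}|<s},\qquad \hat H=H_{\{s,t\}|<s},\qquad Q=\hat G+\operatorname{diag}(F_s,0).$$
We have $\hat G\preceq\hat H$ and $F_s=\hat H_{s|t}$. Fact 2 therefore gives $Q\preceq2\hat H$.

We expand $\det Q$ in two ways. First,
$$\det Q=\det Q_t\,\det Q_{s|t}=\gamma_{s-1}\det(\hat G_{s|t}+F_s)\ge\gamma_{s-1}\det F_s .$$
Second, by Lemma 2(c),
$$\det Q=\det Q_s\,\det Q_{t|s}\le\det(B_s+F_s)\,2^k\det H_{t|\le s}\le\det(B_s+F_s)\,R^{2r}\gamma_s^2 .$$
Hence $\gamma_{s-1}\le R^{2r}\rho_s\gamma_s^2$. Iterating, and using $\rho_s\ge1$, we get
$$\gamma_0\le R^{2r(2^{t-1}-1)}\prod_{s=1}^t\rho_s^{2^{s-1}}\le\Big(R^{2r}\prod_{s=1}^t\rho_s\Big)^{2^{t-1}}.\qquad\blacksquare$$

**Proof of Theorem 2.** Fix a type that occurs. We have $\det G=G_0\prod_s\det B_s$. Combining (1), Lemma 2(b), Lemma 3 and Fact 3, the regular transcripts of this type have total probability at most
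$$R^{O(r)}\Big(\frac{n}{G_0\prod_s\rho_s}\Big)^{1/2}.\tag{3}$$

For each single coordinate $j$, Lemma 2(a) shows that the $j$-th entry of $y$ is at most $R^2\sqrt{H_{jj}}\le R^2G_{jj}$. Thus $G_0\ge n/R^2$. The block $G_t$ is diagonal, so also $\det G_t\ge R^{-2k}\prod_iw_i$.

Moreover, $G_0\le1+\sum_aM_a\le2n$ and $G_{0|t}\ge1$. Therefore
$$\det G_{t|0}=\frac{\det G_t\cdot G_{0|t}}{G_0}\ge\frac{\prod_iw_i}{2nR^{2k}} .$$
By Lemma 4, (3) is at most $R^{O(r)}(n/\prod_iw_i)^{2^{-t}}$.

Sum over the at most $R^{2r}$ types. The irregular transcripts add at most $n^{-k}\le(n/\prod_iw_i)^{2^{-t}}$. Since $r\le2kt$, the theorem follows. $\blacksquare$

**Proof of Theorem 1.** We may assume $\tau\ge C$, since otherwise there is no slot to consider. Then $n\ge2^{2^C}$ and $k+b\le n^{2^{-C}}$.

Two equilibria $w,w'$ differ by at most one in each coordinate. Indeed, if $w_i\ge w_i'+2$, some $m$ has $w_m'\ge w_m+1$, and we get the contradiction
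$$\frac{c_i}{w_i}\ge\frac{c_m}{w_m+1}\ge\frac{c_m}{w'_m}\ge\frac{c_i}{w_i'+1}>\frac{c_i}{w_i}.$$
Comparison with the most loaded network shows that every equilibrium has
$$w_i\ge n/(\kappa k)-1\quad\text{for all } i.\tag{4}$$

Thus at most $(2(k+b)+2)^k$ load vectors lie within $k+b$ switches of an equilibrium. For large $C$, all their entries are at least $n^{3/4}$. Each such vector therefore has $\prod_iw_i/n\ge n^{k/4}$.

Let $1\le t\le\tau-2\log(\tau+2)-C$, and put $\ell=\log(k+b)\ge1$. Then
$$2^{-t}\log n\ge2^C(\tau+2)^2\ell .$$
Since $\log\log n=\tau+\log\ell$, we also have $\log R=O((\tau+2)\ell)$. By Theorem 2 and a union bound over the load vectors, the event in slot $t$ has probability at most
$$2^{\,k\ell(\tau+2)^2\,(O(1)-2^{C-2})}.$$
For large $C$, the sum over the at most $\tau$ slots is at most $\varepsilon$. $\blacksquare$

## Appendix B. Proof of the upper bound

We first choose $A_0$ large, and then $n_0$ large. Constants may depend on $\kappa$ and $\varepsilon$.

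Tickets leave probability at least $n^{-0.15}$ for the other roles. Clerks use $O(k^2\beta U/n)=O(n^{-0.2})$ of it. Spare groups use $O(kD/n)=O(n^{-0.7})$. The role distribution is therefore well defined.

**Lemma 5.** *With probability $1-o(1)$, every writing step is decoded correctly.*

*Proof.* We have $U/(k\beta)^2=\Omega(n^{0.1})$. By Fact 1 and a union bound, with probability $1-o(1)$ every clerk label is held by $U\pm U/(3k\beta)$ devices. Fewer than $k\beta$ labels join a channel in a writing step. The total error is then less than $U/3$, whatever digits are written. $\blacksquare$

**Lemma 6.** *The vector $w$ of Step 1 is a Nash equilibrium. Steps 1 and 2 can be carried out with $O(1)$ summations. With probability $1-o(1)$, each channel $i$ receives at least $w_i$ residents.*

*Proof.* If $w_i>0$, the pair $(i,w_i)$ is among the first $n$, while $(m,w_m+1)$ is not. This is the equilibrium condition.

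The position $P_i(x)$ of $(i,x)$ in the order is a sum over $m$ of terms that depend only on $i,m,x,c_i,c_m$. Channel $i$ can evaluate the term for $m=k$ itself. So one summation computes $P_i(x)$, for any $x\le n^2$ chosen by the channel.

The term for $m$ lies in $[xc_m/c_i-1,\ xc_m/c_i]$. With $q_i=nc_i/\sum_mc_m\le\kappa n/k$, this gives
$$xn/q_i-k\le P_i(x)\le xn/q_i .$$
Since $w_i=\max\{x:P_i(x)\le n\}$, we get $q_i-1\le w_i\le q_i+\kappa$. Also, $n^3/P_i(n^2)$ is within one of $q_i$. One summation thus leaves $O(\kappa)$ candidates for $w_i$, and each is tested by one more.

By (4), $w_k\ge\lceil n^{0.85}\rceil+k\lceil n^{2/3}\rceil$, so the ticket intervals fit in $\{1,\dots,n'\}$. One summation gives each channel the endpoints of its interval.

Cut $\{1,\dots,n'\}$ into $k-1$ nearly equal segments, known to everyone. Each segment meets at most $J=\lceil3\kappa\rceil+2$ intervals, and their indices are consecutive. For each residue modulo $J$, at most one interval whose index has that residue meets segment $i$. One summation announces its index and endpoints on channel $i$, or zero if there is none. A ticket holder listens on the channel of its segment. It learns its home, if it has one, and deduces the target from the interval's length.

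The number of residents of $i$ is binomial with mean $w_i+\lceil n^{2/3}\rceil$. The last claim follows from Fact 1. $\blacksquare$

**Lemma 7.** *Suppose that every surplus is initially nonnegative. Except with probability $\varepsilon/4$, Step 3 ends with $0\le\sigma_i\le D$ for every channel. It takes at most $\tau+6$ slots.*

*Proof.* We have $u_L\ge n$, $u_0=D$ and $u_j^2/u_{j+1}=2^jA$.

Suppose that $0\le\sigma_i\le u_{j+1}$ before the slot with index $j$. If $\sigma_i\le u_j$, nothing changes. Otherwise, the number of departures is binomial with mean $\sigma_i-u_j/2$. By Fact 1, the new surplus lies in $[0,u_j]$, except with probability
$$2e^{-u_j^2/(12u_{j+1})}=2e^{-2^jA/12}.$$
Since $k\le A^{10}$, the sum over $i$ and $j$ is at most $4A^{10}e^{-A/12}\le\varepsilon/4$.

Finally, $\log A\ge\frac1{10}\log(k+b)$ gives $L\le\tau+5$. $\blacksquare$

**Lemma 8.** *Step 4 takes $O(1)$ slots. The probability that the earlier steps succeed, but Step 4 misses a target or sends more than $b$ broadcasts, is at most $\varepsilon/4+o(1)$.*

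*Proof.* *Small regime.* Here $k$ and $D$ are bounded. Each trial lowers a positive surplus by one with probability at least $1/e$, and otherwise leaves it unchanged. A constant number of trials suffices.

*Broadcast regime.* Except with probability $2ke^{-D/6}+1/n$, every channel has between $D$ and $3D$ senders and all tags are distinct. Exactly $\sigma_i$ residents then leave channel $i$. We have $k\le\sqrt b$ and $D=O(b^{1/5})$ with an absolute constant. Since $b\ge A_0^{10}/2$ is large, there are at most $3kD\le b$ broadcasts.

*Wide regime.* Here $A_0^{10}<k+b\le2k^2$, so $k$ is large and $D\le\sqrt k$. Each deficit $d_i$ lies in $[2D,3D]$, so every requested size lies in $[1,3D]$.

If $h_d$ channels have deficit $d$, they request any given size at most $2(h_d/D+1)$ times. Summing over $d$, each size is requested at most
$$2(k/D+D+1)\le6k/D$$
times.

We next bound the supply. The total membership of the spare groups is binomial with parameters $n$ and $p=O(kD/n)$. Its total variation distance from a Poisson variable with the same mean is at most $np^2=o(1)$. Up to this error, we may take the group sizes to be independent Poisson variables with their respective means $\lambda$.

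Fix a size $1\le v\le3D$. If $\lambda=v+x$ with $0\le x\le\sqrt v$, a group with mean $\lambda$ has size $v$ with probability at least
$$\frac{e^{-x}(1+x/v)^v}{e\sqrt v}\ \ge\ \frac{e^{-x^2/(2v)}}{e\sqrt v}\ \ge\ \frac1{5\sqrt v}.$$
There are at least $\sqrt v$ such integers $\lambda$, all at most $6D$. The expected number of groups of size $v$ is therefore at least $12k/D$. By Fact 1, every size occurs at least $6k/D$ times, except with probability $3De^{-\sqrt k}\le\varepsilon/4$. All requests can then be served.

It remains to implement the assignment. One summation computes the $a_i$. Each channel has $O(1)$ groups and two requests. So $O(1)$ summations number the groups and the requests within each size, in channel order. A further $O(1)$ summations announce, for each group, the channel whose request has the same size and number, or zero if there is none. The group's members listen on its channel and learn their destination. Each channel $i$ gains exactly $d_i$ devices. $\blacksquare$

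**Proof of Theorem 3.** The algorithm uses $O(1)$ summations, each with $O(1)$ digits, so a constant $E$ suffices. The schedule depends only on commonly known quantities.

By Lemmas 5–8, except with probability $\varepsilon/2+o(1)\le\varepsilon$, the budget is respected and every channel $i$ ends with load $w_i$. The sink then has load $n-\sum_{i<k}w_i=w_k$, so the loads are a Nash equilibrium. Step 3 takes at most $\tau+6$ slots, everything else takes $O(1)$ slots, and no device switches afterward. $\blacksquare$
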